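# THE SIGN OF THE COST ERROR IN CONTROL CONSTRAINED OPTIMAL CONTROL OF THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the finite element approximation of an optimal value lies above the exact one. The setting is distributed control of the Poisson equation on a convex polygon or polyhedron, with constant bounds, a fixed positive control cost, linear states, and piecewise constant controls. For $L^2$-data and any shape regular mesh sequence, the error divided by $h^2$ converges to an explicit integral along a subsequence that depends only on the meshes. The mismatch in complementarity does not contribute, whatever the active set. For a vanishing source and bounds enclosing zero, we characterize the mesh sequences for which the limit is nonnegative for all targets. Under red refinement this happens if and only if all triangles are equilateral. It fails for every affine image of the Kuhn triangulation, but holds for cubes split into 24 tetrahedra. Under uniform bisection of a square the discrete value can be too small on infinitely many levels, but never on two consecutive sufficiently fine levels.

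**Key words.** control constraints, goal-oriented error estimation, one-sided approximation, asymptotic error representation, PDE-constrained optimization

**AMS subject classifications.** 49M25, 49K20, 65N15, 65N30

## 1. Introduction.

When a minimization problem is solved in order to learn its optimal value, it helps to know on which side of that value the computed number lies. For the Ritz method the answer is immediate, because discrete competitors are admissible. In optimal control they are not, since the discrete state violates the state equation. Consider

$$
\left\{\begin{array}{ll}\text{minimize}& J(y,u):=\frac12\|y-z\|_0^2+\frac\alpha2\|u\|_0^2\quad\text{over } H_0^1(\Omega)\times L^2(\Omega)\\ \text{subject to}& -\Delta y=u+f,\qquad a\le u\le b\ \text{ a.e. in }\Omega,\end{array}\right.\tag{P}
$$

discretized by linear elements for $y$ and piecewise constants for $u$. Let $\delta_h$ be the discrete optimal value, corrected for data oscillation, minus the exact one. Extending the dual-weighted approach of [3], Hintermüller and Hoppe [11, Theorem 2.1] showed for $a=-\infty$ that

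$$
\delta_h=\tfrac12\nabla_{xx}\mathcal L(x_h^*-x^*,x_h^*-x^*)+(b-u_h^*,\lambda^*).\tag{1.1}
$$

Here $\mathcal L$ is the Lagrangian, $x^*=(p^*,y^*,u^*)$ collects the optimal adjoint state, state, and control, and $\lambda^*\ge0$ is the multiplier. The last term is part of their *mismatch in complementarity* and is nonnegative. In a remark that their estimators do not use, they infer $\delta_h\ge0$.

The Hessian in (1.1) is indefinite, however, and we shall see that on every mesh with an interior node the inequality fails for some target $z$. The question that remains is asymptotic: *which mesh sequences satisfy*

$$
\liminf_{h\to0}h^{-2}\delta_h\ge0\qquad\text{for every } z\in L^2(\Omega)\,?\tag{U}
$$

We answer it for convex polytopes in two and three dimensions and constant bounds. First we show that, along a subsequence independent of the data,

$$
h^{-2}\delta_h\to\int_\Omega Q(D^2y^*,D^2p^*)+\frac\alpha2\,\Sigma\nabla u^*\cdot\nabla u^*\,dx,\tag{1.2}
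$$

with tensor fields $Q,\Sigma$ determined by the meshes. Neither quasi-uniformity nor strict complementarity nor regularity of the active set is needed.

For $f=0$, as in both examples of [11], and $-\infty\le a<0<b<\infty$, we then give necessary and sufficient conditions for (U). The mismatch disappears in (1.2), and yet the constraint can decide the sign. On the active set the state is a fixed quadratic plus a harmonic function, and the multiplier can be made arbitrarily large without changing the control. Hence (U) forces the fourth order operator defined by $Q$ to annihilate harmonic functions.

This is a rigid condition. In the plane it forces the limiting squared mesh size to be comparable to a polynomial of degree at most two. For periodic meshes we obtain an algebraic criterion for (U), and when it is met the cost error behaves like an energy error. On equilateral meshes, for instance, and for $z\neq0$,

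$$
\delta_h=(2+o(1))\,\alpha\,\|u^*-u_h^*\|_0^2 .
$$

We note that guaranteed bounds for the optimal value can be obtained from separate majorants and minorants [7, 17], and that two-sided estimates of the errors in norms are available [8]. These do not determine the sign of $\delta_h$. The closest asymptotic results known to us are the superconvergence theorem of Meyer and Rösch [13], which requires an assumption on the boundary of the active set, and the $H^1$-expansions for bilinear elements on rectangular meshes in [12]. We know of no earlier version of (1.2) for general meshes and of no earlier study of (U). An analogous question for eigenvalues is treated in [1].

Several of our tools have classical sources. Error expansions and cell problems on periodic meshes appear in [5, 2], and the anisotropy of the leading error is familiar from dispersion analysis [14, 9]. Our construction of $Q$ imitates the compactness and locality of H-convergence [15] and uses superapproximation [16]. Testing a form with a truncation recalls the Beurling–Deny criterion [4].

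Section 2 contains the asymptotic error representation. In section 3 we characterize (U), and in section 4 we decide it for standard meshes. The fields $Q$ and $\Sigma$ are constructed in the appendix.

*Notation.* Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2(\Omega)$-product and norm, and $|v|_1=\|\nabla v\|_0$. The operator $S=(-\Delta)^{-1}$ is an isomorphism from $L^2(\Omega)$ onto $W:=H^2(\Omega)\cap H^1_0(\Omega)\subset C(\bar\Omega)$. By $\{\mathbb T_h\}$ we denote a sequence of conforming, uniformly shape regular simplicial meshes of $\Omega$ with $h\to0$. Its elements $T$ have centroids $x_T$ and diameters $h_T\le Ch$. Further, $V_h\subset H_0^1(\Omega)$ is the linear finite element space, $I_h$ is nodal interpolation, $R_h$ is the Ritz projection, $S_h=R_hS$, and $M_h$ is the $L^2$-projection onto the piecewise constants $L_h$. The symmetric $d\times d$ matrices form the space $\mathbb S$, with Frobenius norm $|A|$, and $v_A(x):=\frac12Ax\cdot x$.

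## 2. Asymptotic error representation.

Let $z,f\in L^2(\Omega)$ and $\alpha>0$, let $-\infty\le a<b\le\infty$ be constants, and let $\Pi$ be the pointwise projection onto $[a,b]$. The solution of (P) is characterized by

$$
y^*=S(u^*+f),\quad p^*=S(z-y^*),\quad u^*=\Pi(p^*/\alpha),\quad\lambda^*=p^*-\alpha u^*.\tag{2.1}
$$

Thus $u^*,\lambda^*\in H^1(\Omega)$, and at almost every point one of $\nabla u^*$, $\nabla\lambda^*$ vanishes. The discrete problem minimizes $J_h$, which is $J$ with $z_h$ in place of $z$, over admissible $u_h\in L_h$ with $y_h=S_h(u_h+f_h)$. Its solution satisfies

$$
y_h^*=S_h(u_h^*+f_h),\quad p_h^*=S_h(z_h-y_h^*),\quad u_h^*=\Pi(M_hp_h^*/\alpha),\quad\lambda_h^*=M_hp_h^*-\alpha u_h^*.\tag{2.2}
$$

We allow either $(z_h,f_h)=(M_hz,M_hf)$, as in [11], or $(z_h,f_h)=(z,f)$. With the oscillation term of [11],

$$
\operatorname{osc}_h=(y_h^*-z_h,z_h-z)+\tfrac12\|z-z_h\|_0^2+(f_h-f,p_h^*),
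$$

we set $\delta_h:=J_h(y_h^*,u_h^*)+\operatorname{osc}_h-J(y^*,u^*)$. The two parts of the mismatch are

$$
m_h:=(\lambda^*,u^*-u_h^*)\ge0,\qquad m_h':=(\lambda_h^*,u_h^*-u^*)\ge0.
$$

Observe that $\delta_h$ is the increment of the quadratic functional $J(y,u)+(\nabla y,\nabla p)-(u+f,p)$ from $x^*$ to $x_h^*$. With $(e_p,e_y,e_u)=x_h^*-x^*$, Taylor expansion gives (1.1) in the form

$$
\delta_h=(\nabla e_y,\nabla e_p)-(e_u,e_p)+\tfrac12\|e_y\|_0^2+\tfrac\alpha2\|e_u\|_0^2+m_h.\tag{2.3}
$$

This can be negative even when there is no oscillation. Cut $\Omega=(0,1)^2$ along its diagonals and take $z=0$, $f=-1$, $a=-\infty$, $b=0$. The control $u_h=0$ has discrete cost $\frac12\|S_h1\|_0^2=\frac12\cdot\frac{24}{144^2}$. By the maximum principle the exact value is at least $\frac12\|S1\|_0^2\ge\frac12(1,S1)^2$. Moreover, $(1,S1)\ge(1,v)^2/|v|_1^2=\frac5{144}$ for $v=x_1x_2(1-x_1)(1-x_2)$. Hence $\delta_h<0$. The next result shows that no choice of mesh prevents this.

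PROPOSITION 2.1. *Let $f=0$ and $a<0<b$. On every fixed mesh with $V_h\ne\{0\}$ we have $\inf_z\delta_h=-\infty$.*

*Proof.* It suffices to treat $z_h=M_hz$, since $z_h=z$ gives a value of $\delta_h$ that is no larger. Take $z=1+w$ with $w\perp L_h$, so that $x_h^*$ does not depend on $w$. If $y_h^*=0$, then $p_h^*=S_h1$ and $0=(y_h^*,1)=(u_h^*,M_hp_h^*)$. By (2.2) this gives $M_hp_h^*=0$ and $|S_h1|_1^2=(1,p_h^*)=0$, which is false. So $y_h^*\neq0$, and hence $y_h^*\notin H^2(\Omega)$. For $v\in L_h^\perp$ define

$$
\Phi(v)=\inf\big\{\tfrac12\|y\|_0^2+\tfrac\alpha2\|\Delta y\|_0^2-(1,y):\ y\in W,\ a\le-\Delta y\le b,\ (1-M_h)(y-y_h^*)=v\big\}.
$$

This function is proper and convex with compact sublevel sets. Also $\Phi(0)=+\infty$, because $L_h\cap H_0^1(\Omega)=\{0\}$. Up to a constant independent of $w$, $\delta_h$ equals the convex conjugate $\Phi^\star(w)$. The Fenchel–Moreau theorem gives $\inf\Phi^\star=-\Phi(0)$. ∎

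We next describe what a mesh sequence contributes in the limit. Call the sequence *periodic in an open set $D\subset\Omega$ with pattern $\mathbb T$* if $\mathbb T$ is a periodic triangulation of $\mathbb R^d$ and, for each compact subset of $D$ and small $h$, the elements meeting that subset belong to a translate of $h\mathbb T$. The mean over a period is denoted by $\langle\cdot\rangle$.

LEMMA 2.2. *There are a subsequence and bounded measurable fields $\rho\ge0$, $\Sigma$ (positive semidefinite matrices), and $Q$ (symmetric bilinear forms on $\mathbb S$) with the following properties.*

(a) *For $v,w\in H^1(\Omega)$,*
$$h^{-2}(v-M_hv,w-M_hw)\to\mathcal M(v,w):=\int_\Omega\Sigma\nabla v\cdot\nabla w\,dx.$$

(b) *For $v,w\in W$,*
$$h^{-2}(\nabla(v-R_hv),\nabla(w-R_hw))\to\mathcal B(v,w):=\int_\Omega Q(D^2v,D^2w)\,dx.$$

(c) *The function $\rho$ is the weak\* limit of $(h_T/h)^2$, and $c\rho|A|^2\le Q(A,A)\le C\rho|A|^2$ with constants $c,C>0$.*

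(d) *If the sequence is periodic in $D$ with pattern $\mathbb T$, then in $D$*

$$
\Sigma=\langle(x-x_T)\otimes(x-x_T)\rangle,\qquad Q(A,A)=\operatorname{tr}(A\Sigma A)+\min_L\langle|Ax_T-\nabla L|^2\rangle,\tag{2.4}
$$

*where $L$ runs over the continuous piecewise affine functions on $\mathbb T$ for which $L-v_A$ is periodic.*

The proof is given in Appendix A. We call any such triple $(\rho,\Sigma,Q)$ a *limit* of the mesh sequence, and we use $\mathcal B$ on all of $H^2(\Omega)$.

THEOREM 2.3. *Along the subsequence of Lemma 2.2, and for all data $z,f,\alpha,a,b$ as above,*

$$
h^{-2}\delta_h\to E:=\mathcal B(y^*,p^*)+\tfrac\alpha2\mathcal M(u^*,u^*).\tag{2.5}
$$

*Moreover, $m_h+m_h'=o(h^2)$, $\|e_p\|_0=o(h)$, and $h^{-2}\|e_u\|_0^2\to\mathcal M(u^*,u^*)$.*

*Proof.* Put $v_h=u_h^*-M_hu^*$, $\tilde y_h=S_h(M_hu^*+f_h)$, and $\tilde p_h=S_h(z_h-\tilde y_h)$. Then $y_h^*=\tilde y_h+S_hv_h$ and $p_h^*=\tilde p_h-S_h^2v_h$. For $g\in L^2(\Omega)$ we have $\|g-M_hg\|_{H^{-1}}\le Ch\|g-M_hg\|_0=o(h)$. The Ritz errors of $y^*$ and $p^*$ are $O(h^2)$ in $L^2(\Omega)$. It follows successively that

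$$
|\tilde y_h-R_hy^*|_1=o(h),\qquad|\tilde p_h-R_hp^*|_1=o(h),\qquad\|\tilde p_h-p^*\|_0=o(h).
$$

Testing $\alpha v_h+\lambda_h^*-M_h\lambda^*=M_h(p_h^*-p^*)$ with $v_h$ yields

$$
\alpha\|v_h\|_0^2+\|S_hv_h\|_0^2+m_h+m_h'=(\tilde p_h-p^*,v_h)+(\lambda^*-M_h\lambda^*,u^*-M_hu^*).
$$

By Lemma 2.2(a), the last term is $h^2\mathcal M(\lambda^*,u^*)+o(h^2)$. But $\mathcal M(\lambda^*,u^*)=0$, since one of the two gradients vanishes at almost every point. Young's inequality now gives $\|v_h\|_0=o(h)$ and $m_h+m_h'=o(h^2)$. Consequently

$$
|y_h^*-R_hy^*|_1+|p_h^*-R_hp^*|_1+\|e_y\|_0+\|e_p\|_0=o(h).
$$

By orthogonality, $(\nabla e_y,\nabla e_p)=h^2\mathcal B(y^*,p^*)+o(h^2)$ and $\|e_u\|_0^2=h^2\mathcal M(u^*,u^*)+o(h^2)$. Insert these relations into (2.3). ∎

Two comments are in order.

(i) Every subsequence has a further subsequence to which the theorem applies. Hence the mismatch is $o(h^2)$ along the whole sequence, and (U) holds if and only if $E\ge0$ for all targets and all limits. The scale $h^2$ carries no information if $\rho\equiv0$, for then $E=0$.

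(ii) The maps $z\mapsto y^*,p^*\in W$ and $z\mapsto u^*\in H^1(\Omega)$ are continuous, and so is $z\mapsto E$. Thus, if (U) fails, there is a subsequence along which $\delta_h$ is eventually negative for each target in a nonempty open subset of $L^2(\Omega)$. That subset contains polynomials.

## 3. The sign of the error.

From now on let $-\infty\le a<0<b<\infty$. Every $s\in W$ occurs as $p^*/\alpha$, namely for the target $z=S(\Pi s+f)-\alpha\Delta s$. Choosing $s=-tSf$ with small $t>0$ gives $E=-\alpha t\,\mathcal B(Sf,Sf)+O(t^2)$. So (U) fails whenever $f\neq0$ and $\rho>0$ a.e. We therefore assume $f=0$ in sections 3 and 4. Then

$$
E/\alpha=\mathcal B(Su,s)+\tfrac12\mathcal M(u,u),\qquad u=\Pi s,\quad s\in W.\tag{3.1}
$$

Without constraints this would be the quadratic form $E_0(s):=\mathcal B(Ss,s)+\frac12\mathcal M(s,s)$.

### 3.1. General mesh sequences.

THEOREM 3.1. *Let $f=0$, $\alpha>0$, and $-\infty\le a<0<b<\infty$. Then* (U) *holds if and only if every limit of the mesh sequence satisfies*

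(i) *$E_0(v)\ge0$ for all $v\in W$;*

(ii) *$\mathcal B(H,\psi)=0$ for all harmonic polynomials $H$ and all $\psi\in C_c^\infty(\Omega)$;*

(iii) *$\mathcal B(|x|^2,\psi)\le0$ for all $\psi\in C_c^\infty(\Omega)$ with $\psi\ge0$.*

Condition (i) is (U) for the unconstrained problem, while (ii) and (iii) are what the constraint adds. None of them involves $\alpha$, $a$, or $b$.

*Proof.* Fix a limit and put $Y=-|x|^2/(2d)$, so that $-\Delta Y=1$.

*Necessity.* Small multiples of $v\in W$ satisfy the bounds, which gives (i). Next let $u\in C_c^\infty(\Omega)$ be admissible, and let $0\le\psi\in C_c^\infty(\Omega)$ be supported in $\{u=b\}$. For $t>0$ we have $\Pi(u+t\psi)=u$, and (3.1) equals $E_0(u)+t\mathcal B(Su,\psi)$. Therefore

$$
\mathcal B(Su,\psi)\ge0.\tag{3.2}
$$

Let $H$ be a harmonic polynomial and $x_0\in\Omega$. We construct such a $u$ with $u=b$ and $D^2Su=D^2(bY+H)$ near $x_0$. Let $H_0$ be $H$ minus its affine Taylor polynomial at $x_0$, put $r=|x-x_0|$, and choose $R$ with $\{r\le R\}\subset\Omega$. Take a smooth function $\eta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and set $\chi=\eta(\varepsilon\log(r/R))$. Since $H_0=O(r^2)$ and $\nabla H_0=O(r)$, we have

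$$
|\Delta(\chi H_0)|\le C\varepsilon\le m:=\min(b,-a)
$$

for small $\varepsilon$. Fix such an $\varepsilon$.

Choose a smooth radial function $u_1$ with mean zero and compact support in $\{r<Re^{-1/\varepsilon}\}$, such that $-m\le u_1\le b$ and $u_1=b$ on a ball $B$ about $x_0$. Then $Su_1$ is radial, has compact support, and equals $-br^2/(2d)$ plus a constant on $B$. The two terms of $u=u_1-\Delta(\chi H_0)$ have disjoint supports, so $u$ is admissible. Moreover, $Su=Su_1+\chi H_0$ has the required Hessian on $B$.

By (3.2), $\mathcal B(bY+H,\psi)\ge0$ for $0\le\psi\in C_c^\infty(B)$. A partition of unity extends this to all nonnegative $\psi\in C_c^\infty(\Omega)$. Taking $H=0$ gives (iii). Replacing $H$ by $tH$ and letting $t\to\pm\infty$ gives (ii).

*Sufficiency.* By mollification, (ii) and (iii) extend to compactly supported $\psi\in H^2(\Omega)$. We claim that, for such a $\psi$ supported in a compact set $Z\subset\Omega$,

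$$
|\mathcal B(v,\psi)|\le C\|\Delta v\|_{L^2(Z)}\|D^2\psi\|_0\qquad\forall v\in H^2(\Omega),\tag{3.3}
$$

with $C$ independent of $Z$. Suppose first that $v$ is harmonic in an open set $D\supset Z$. Split $\psi$ into pieces supported in small balls on which the Taylor polynomials of $v$ converge in $C^2$. These polynomials are harmonic, so $\mathcal B(v,\psi)=0$. For general $v$, the function $v_D=S(-1_D\Delta v)$ differs from $v$ by a function harmonic in $D$. Hence

$$
|\mathcal B(v,\psi)|=|\mathcal B(v_D,\psi)|\le C\|\Delta v\|_{L^2(D)}\|D^2\psi\|_0 ,
$$

and (3.3) follows as $D$ shrinks to $Z$.

Now let $s\in W$, $u=\Pi s$, and $0<\varepsilon<\min(b,-a)$. Mollify $(t-b)_+$ and $(a-t)_+$ with an even, nonnegative kernel scaled to $[-\varepsilon,\varepsilon]$, and compose the results with $s$. This gives functions $\psi_\varepsilon^b,\psi_\varepsilon^a\ge0$, with $\psi^a_\varepsilon=0$ if $a=-\infty$. They lie in $H^2(\Omega)$ because $\nabla s\in L^4(\Omega)^d$. Put $u_\varepsilon=s-\psi_\varepsilon^b+\psi_\varepsilon^a\in W$. Since $\nabla s=0$ a.e. on level sets of $s$, we have $u_\varepsilon\to u$ in $H^1(\Omega)$ and

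$$
\varepsilon\|D^2\psi^b_\varepsilon\|_0\le\varepsilon\|D^2s\|_0+C\|\nabla s\|^2_{L^4(\{|s-b|\le\varepsilon\})}\to0.
$$

The function $\psi_\varepsilon^b$ is supported in the compact set $\{s\ge b-\varepsilon\}\subset\Omega$, on which $|u_\varepsilon-b|\le\varepsilon$. Thus (3.3) yields $\mathcal B(Su_\varepsilon-bY,\psi_\varepsilon^b)\to0$. The same argument applies to a finite lower bound. Therefore

$$
\mathcal B(Su_\varepsilon,s)+\tfrac12\mathcal M(u_\varepsilon,u_\varepsilon)=E_0(u_\varepsilon)+b\,\mathcal B(Y,\psi_\varepsilon^b)-a\,\mathcal B(Y,\psi_\varepsilon^a)+o(1),
$$

where the term containing $a$ is absent if $a=-\infty$. The three terms on the right are nonnegative by (i) and (iii), and the left-hand side tends to (3.1). ∎

In the plane, (ii) and (iii) can be solved. Put $t_A=A_{11}+A_{22}$ and $s_A=A_{11}-A_{22}-2iA_{12}$, and write

$$
Q(A,B)=\mu\,t_At_B+\operatorname{Re}\big[\beta(s_At_B+t_As_B)+\nu s_A\bar s_B+\gamma s_As_B\big]
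$$

with real fields $\mu,\nu$ and complex fields $\beta,\gamma$.

COROLLARY 3.2. *Let $d=2$. Condition* (ii) *holds if and only if $\gamma=0$, $\beta$ is holomorphic, and $\nu=c_0+c_1\cdot x+c_2|x|^2$ with constant coefficients. In that case* (iii) *means $\Delta\mu+4\operatorname{Re}\beta''\le0$ in the sense of distributions. In particular, under the assumptions of Theorem* 3.1*,* (U) *requires $\rho$ to be bounded above and below by positive multiples of such a polynomial.*

*Proof.* Let $\zeta=x_1+ix_2$. For $A=D^2v$ we have $t_A=4\partial\bar\partial v$ and $s_A=4\partial^2v$. If $H=\operatorname{Re}F(\zeta)$ and $g=F''$, then

$$
\mathcal B(H,\psi)=8\operatorname{Re}\int_\Omega g\,(\beta\,\partial\bar\partial\psi+\nu\,\bar\partial^2\psi+\gamma\,\partial^2\psi)\,dx.
$$

Since $g$ may be replaced by $ig$, (ii) says that for all complex polynomials $g$

$$
g''\gamma+g'(\bar\partial\beta+2\partial\gamma)+g(\partial\bar\partial\beta+\bar\partial^2\nu+\partial^2\gamma)=0 .
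$$

Taking $g=1,\zeta,\zeta^2$ shows that this is equivalent to $\gamma=\bar\partial\beta=\bar\partial^2\nu=0$. As $\nu$ is real, the last equation means $D^2\nu=\phi I$ for a distribution $\phi$, and differentiation shows that $\phi$ is constant. Next,

$$
\mathcal B(|x|^2,\psi)=4\int_\Omega(\mu\Delta\psi+4\operatorname{Re}\beta\,\partial^2\psi)\,dx ,
$$

which gives the form of (iii). Finally, $2\nu$ is the sum of $Q(A,A)$ over the trace-free matrices with $s_A=1$ and $s_A=i$. So $\nu$ is comparable to $\rho$ by Lemma 2.2(c). ∎

Thus many kinds of local refinement are incompatible with (U). It fails if $\rho$ vanishes on a set of positive measure but not almost everywhere. It also fails for a grading with $\rho$ comparable to $|x-x_0|^\theta$, where $x_0\in\bar\Omega$ and $\theta>0$ is not an integer.

### 3.2. Periodic meshes.

For a periodic pattern, $Q$ is constant and positive definite. Define its *symbol* by

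$$
q(\xi)=Q(\xi\otimes\xi,\xi\otimes\xi).
$$

We use the identity $\|D^2v\|_0=\|\Delta v\|_0$, valid for $v\in H^2\cap H_0^1$ on convex polygons and polyhedra; see [10, section 2.2] and, applied to $\nabla v$, [6]. By a linear change of variables,

$$
\int_\Omega\big(\operatorname{tr}(gD^2v)\big)^2dx=\int_\Omega\operatorname{tr}(gD^2v\,gD^2v)\,dx
$$

for all positive definite $g$, and hence for all $g\in\mathbb S$. Polarization in $g$ gives $(\partial_\xi^2v,\partial_\eta^2v)=\|\partial_\xi\partial_\eta v\|_0^2$ for all $\xi,\eta\in\mathbb R^d$. So $(\partial_{ij}v,\partial_{kl}v)$ is symmetric in all four indices. Consequently, *for constant $Q$, the form $\mathcal B$ on $W\times W$ depends only on $q$.*

THEOREM 3.3. *Let the assumptions of Theorem* 3.1 *hold.*

(a) *If the meshes are periodic in some nonempty open set and the symbol is not divisible by $|\xi|^2$, then* (U) *fails.*

(b) *Let the meshes be periodic in $\Omega$. Then* (U) *holds if and only if $q(\xi)=|\xi|^2K\xi\cdot\xi$ with a matrix $K\in\mathbb S$ that has every facet normal of $\Omega$ as an eigenvector. In that case*

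$$
h^{-2}\delta_h\to\alpha\int_\Omega(K+\tfrac12\Sigma)\nabla u^*\cdot\nabla u^*\,dx,\tag{3.4}
$$

*and the limit is positive for every $z\ne0$.*

*Proof.* (a) Write $q=q_4+|\xi|^2K\xi\cdot\xi$ with a harmonic quartic $q_4$. For $\psi$ supported in the periodic region,

$$
\mathcal B(q_4,\psi)=(q(\partial)q_4,\psi)=(q_4(\partial)q_4,\psi).
$$

The constant $q_4(\partial)q_4$ is a positive combination of the squared coefficients of $q_4$. So Theorem 3.1(ii) forces $q_4=0$.

(b) Assume (U), so that $q=|\xi|^2K\xi\cdot\xi$. Choose coordinates $(x',x_d)$ in which a given facet lies in $\{x_d=0\}$, with inner normal $n$. Let $\eta(x')$ be smooth with compact support in the interior of the facet. Let $\phi$ be smooth on $[0,\infty)$, with $\phi(\tau)=\tau$ near $0$ and sufficiently short support. For $t>0$ put

$$
y=\phi(x_d)\eta(x'),\qquad v=-\Delta y,\qquad w_\varepsilon=t\varepsilon\,\phi(x_d/\varepsilon)\,Kn\cdot\nabla\eta(x').
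$$

All three functions belong to $W$. For fixed $t$, we have $\|w_\varepsilon\|_0=O(\varepsilon^{3/2})$, $|w_\varepsilon|_1=O(\varepsilon^{1/2})$, and $\|D^2w_\varepsilon\|_0=O(\varepsilon^{-1/2})$. Hence

$$
E_0(v+w_\varepsilon)=E_0(v)+\mathcal B(y,w_\varepsilon)+o(1).
$$

On the facet, $D^2y=n\otimes\nabla\eta+\nabla\eta\otimes n$, and so $Q(D^2y,n\otimes n)=\frac12\nabla q(n)\cdot\nabla\eta=Kn\cdot\nabla\eta$. Only $\partial_d^2w_\varepsilon$ contributes in the limit, and $\int_0^\infty\phi''=-1$. Therefore

$$
E_0(v+w_\varepsilon)\to E_0(v)-t\int|Kn\cdot\nabla\eta|^2\,dx'.
$$

As $t$ and $\eta$ are arbitrary, Theorem 3.1(i) forces $Kn$ to be parallel to $n$.

Conversely, let $q$ have the stated form. Since only the symbol matters,

$$
\mathcal B(y^*,p^*)=\tfrac12(\Delta y^*,K:D^2p^*)+\tfrac12(K:D^2y^*,\Delta p^*).
$$

The condition on the normals makes $\Omega$ a product of polytopes in the eigenspaces of $K$. Products of their Dirichlet eigenfunctions form a basis of $W$ and are eigenfunctions of both $\Delta$ and $K:D^2$. So the two terms are equal. Using $-\Delta y^*=u^*\in H_0^1(\Omega)$, we obtain

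$$
\mathcal B(y^*,p^*)=\int_\Omega K\nabla u^*\cdot\nabla p^*\,dx=\alpha\int_\Omega K\nabla u^*\cdot\nabla u^*\,dx.\tag{3.5}
$$

This proves (3.4). The matrix $K$ is positive definite because $q$ is positive, and by (2.1) $u^*=0$ only if $z=0$. ∎

If $K=kI$ and $\Sigma=\sigma I$, then Theorem 2.3 and (3.4) give, for $z\ne0$,

$$
\delta_h=\Big(\frac12+\frac k\sigma+o(1)\Big)\alpha\|u^*-u_h^*\|_0^2=\Big(\frac12+\frac k\sigma+o(1)\Big)\alpha\|\Pi(p_h^*/\alpha)-u_h^*\|_0^2.\tag{3.6}
$$

The second equality uses $\|e_p\|_0=o(h)$. Its right-hand side provides an asymptotically exact estimator of the cost error that needs neither dual weights nor an estimate of the exact active set.

## 4. Examples.

We keep the assumptions of Theorem 3.1. If a pattern has one node per period, the function $L$ in (2.4) is the interpolant of $v_A$ up to a constant. Then

$$
q(\xi)=|\xi|^2\Sigma\xi\cdot\xi+\tfrac14\langle|\ell_T(\xi)|^2\rangle,\tag{4.1}
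$$

where $\ell_T(\xi)$ is the gradient of the affine interpolant of $(\xi\cdot(x-x_T))^2$ on $T$.

*Example* 1 (red refinement). *The uniform red refinements of a triangulation of a convex polygon satisfy* (U) *if and only if all its triangles are equilateral. In that case, with $h$ the edge length,*

$$
\delta_h=\tfrac1{12}\alpha h^2|u^*|_1^2+o(h^2),
$$

*and the constant in* (3.6) *is* $2$.

Inside an initial triangle the pattern consists of the translates of two triangles $\pm T$, with $x_T=0$. By (4.1), $|\xi|^2$ divides $q$ if and only if $\ell_T\cdot\ell_T$ vanishes at $\xi=(1,i)$. Let $A_1\zeta+A_2\bar\zeta+A_3$ interpolate $\zeta^2$ at the vertices, where $\zeta=x_1+ix_2$. Then the value in question is $4A_1A_2$. We have $A_2\neq0$, since a quadratic cannot have three roots.

Write the vertices as $\zeta_j=c_1\omega^j+c_2\bar\omega^j$, where $\omega=e^{2\pi i/3}$ and $|c_1|\ne|c_2|$. Then $\zeta_j^2=c_1^2\bar\omega^j+c_2^2\omega^j+2c_1c_2$. So $A_1=0$ if and only if $c_1^2\bar c_2=c_2^2\bar c_1$. This means $c_1c_2=0$, that is, $T$ is equilateral.

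If all initial triangles are equilateral, they belong to a single lattice. For unit edge length, $\Sigma=I/24$ and $|\ell_T(\xi)|^2=|\xi|^4/12$, whence $q=|\xi|^4/16$. Theorem 3.3 gives the assertions.

*Example* 2 (Kuhn triangulation). *If a tetrahedral mesh sequence is periodic in a nonempty open set, and the pattern is an affine image of the translation invariant Kuhn triangulation with six tetrahedra per cube, then* (U) *fails.*

Such a pattern is the image under a linear map $F$ of the body-centered cubic triangulation. Up to translation, the latter consists of the tetrahedron with vertices $(\pm1,0,\frac12)$, $(0,\pm1,-\frac12)$, its two images under cyclic permutation of the coordinates, and the negatives of these three. For the first one,

$$
\ell^{(3)}(\xi)=(\xi_1\xi_3,\,-\xi_2\xi_3,\,\xi_1^2-\xi_2^2),
$$

and $\ell^{(1)},\ell^{(2)}$ follow cyclically. Let $g(\xi)$ be the quadratic form of the matrix $g=(F^TF)^{-1}$. After the change of variables, divisibility of (4.1) by $|\xi|^2$ means that $g(\xi)$ divides $\sum_jg(\ell^{(j)}(\xi))$.

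By cyclic symmetry we may assume that $g_{33}$ is the largest diagonal entry. At $\xi=(s,t,0)$,

$$
\sum_jg(\ell^{(j)})=(s^2+t^2)g(\xi)+(s^2-t^2)\big[g_{33}(s^2-t^2)+(g_{22}-g_{11})(s^2+t^2)\big].
$$

The bracket is indefinite, because $|g_{22}-g_{11}|<g_{33}$. The last term is therefore a nonzero product of real linear factors, and the definite form $g(s,t,0)$ cannot divide it. Theorem 3.3(a) applies.

*Example* 3 (centrally divided squares and cubes). For $d=2$, divide each square of a Cartesian grid along its diagonals. For $d=3$, divide each face of each cube in this way and join the triangles to the center, which gives 24 tetrahedra. Let $h$ be the side length. We claim that

$$
\begin{aligned}d=2:&\quad\Sigma=\tfrac1{36}I,&q(\xi)&=\tfrac1{72}|\xi|^4+\tfrac1{24}(\xi_1^4+\xi_2^4),\\ d=3:&\quad\Sigma=\tfrac1{64}I,&q(\xi)&=\tfrac{19}{576}|\xi|^4.\end{aligned}\tag{4.2}
$$

*Hence* (U) *fails for the planar pattern. It holds for meshes that are periodic in $\Omega$ with the spatial pattern, and for these*

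$$
\delta_h=\tfrac{47}{1152}\alpha h^2|u^*|_1^2+o(h^2).
$$

To prove (4.2), we work on $[-1,1]^d$ and divide by $4$ at the end. The symmetry group of the cube acts transitively on the elements. As a representative we take

- $T=\{|x_2|\le x_1\le1\}$ with $x_T=(\frac23,0)$, if $d=2$;
- $T=\{|x_2|\le x_1\le x_3\le1\}$ with $x_T=(\frac12,0,\frac34)$, if $d=3$.

Symmetry gives $\Sigma=\sigma I$, and computing the trace on $T$ gives $\sigma=\frac19$ and $\sigma=\frac1{16}$, respectively.

The space $\mathbb S$ splits into three inequivalent irreducible subspaces: the multiples of $I$, the diagonal trace-free matrices, and the matrices with zero diagonal. They are $Q$-orthogonal, and on them $Q(A,A)=\kappa_j|A|^2$ for $j=0,1,2$. Thus, for $|\xi|=1$,

$$
q(\xi)=\frac{\kappa_0}d+\kappa_1\Big(\sum_i\xi_i^4-\frac1d\Big)+\kappa_2\Big(1-\sum_i\xi_i^4\Big).\tag{4.3}
$$

For $A=I$, the symmetric extension of $L=x_T\cdot x$ makes the minimum in (2.4) zero, so $\kappa_0=\sigma$.

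For trace-free $A$, normalize the minimizer by $L=v_A$ at the corners. It is then unique and inherits the symmetries of $v_A$. For $v_A=x_ix_j$, the reflection $x_i\mapsto-x_i$ reverses the sign of $v_A$ and fixes all nodes modulo periods, so $L$ is the interpolant. For diagonal $A$, permutations of the coordinates show that $L$ vanishes at the center. If $d=3$, they also show that $L=\tau A_{jj}$ at the face centers $\pm e_j$, with one number $\tau$.

By transitivity, $\kappa_j-\sigma$ is the average of $|Ax_T-\nabla L|^2/|A|^2$ on $T$ over an orthogonal basis of the subspace. Minimizing this average gives $\tau=\frac12$. The values are as follows.

| $d$ | $v_A$ | $L$ on $T$ | $\lvert Ax_T-\nabla L\rvert^2/\lvert A\rvert^2$ |
|---|---|---|---|
| 2 | $\frac12(x_1^2-x_2^2)$ | $0$ | $2/9$ |
| 2 | $x_1x_2$ | $x_2$ | $1/18$ |
| 3 | $\frac12(x_1^2-x_2^2)$ | $0$ | $1/8$ |
| 3 | $x_3^2-\frac12(x_1^2+x_2^2)$ | $x_3-x_1$ | $1/12$ |
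| 3 | $x_1x_2$ | $x_2$ | $1/8$ |
| 3 | $x_1x_3$ | $x_1$ | $5/32$ |
| 3 | $x_2x_3$ | $x_2$ | $1/32$ |

So $(\kappa_1,\kappa_2)=(\frac13,\frac16)$ for $d=2$, whereas $\kappa_1=\kappa_2=\frac16$ for $d=3$. Now (4.3) gives (4.2).

*Example* 4 (uniform bisection). The computations in [11] use longest edge bisection on the unit square. Let $\mathbb T_0$ be this square cut along its diagonals, and bisect every triangle in each step. Level $\ell$ has mesh size $h_\ell=2^{-\ell/2}$, and we denote its error by $\delta_\ell$. *For every target,*

$$
\delta_\ell+2\delta_{\ell+1}=\tfrac{17}{144}\,\alpha h_\ell^2|u^*|_1^2+o(h_\ell^2).\tag{4.4}
$$

*Hence, for large $\ell$, the errors on two consecutive levels are never both negative. For a nonempty open set of targets, however, their signs eventually alternate. Without control constraints,* (U) *holds on these meshes.*

Indeed, even levels have the planar pattern of Example 3, and odd levels have its rotation by $45^\circ$. Let $q^\pm$ and $E^\pm$ be the corresponding symbols and limits. By (4.2), $q^++q^-=\frac{13}{144}|\xi|^4$. Applying (3.5) to the sum of the two forms gives

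$$
E^++E^-=\big(\tfrac{13}{144}+\tfrac1{36}\big)\alpha|u^*|_1^2 .
$$

Since $2h_{\ell+1}^2=h_\ell^2$, this is (4.4). For $z=0$ all errors vanish, and for $z\ne0$ the leading term of (4.4) is positive.

By Theorem 3.3(a), $E^+<0$ on a nonempty open set of targets, and there $E^->0$. Finally, $q^\pm$ are even in each variable. Expanding $v\in W$ in orthonormal sine functions, with coefficients $\hat v_k$, gives

$$
\mathcal B^\pm(Sv,v)=\sum_kq^\pm(\pi k)\,|\pi k|^{-2}\,\hat v_k^2\ge0 .
$$

So condition (i) of Theorem 3.1 holds, and the alternation is caused by the constraint.

## Appendix A. Limits of a mesh sequence.

We prove Lemma 2.2. Put $r_h=(x-x_T)/h$ on $T$, and define linear maps $G_h(x):\mathbb S\to\mathbb R^d$ by $G_hA=h^{-1}\nabla(v_A-I_hv_A)$. Then $|G_hA|\le C(h_T/h)|A|$. Since $G_hA$ is the gradient of a function of size $O(h)$, we have $G_hF\rightharpoonup0$ in $L^2(\Omega)^d$ for every $F\in L^2(\Omega;\mathbb S)$.

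Taylor expansion for smooth functions, uniform boundedness, and density give

$$
\|h^{-1}(v-M_hv)-\nabla v\cdot r_h\|_0\to0,\qquad\|h^{-1}\nabla(w-I_hw)-G_hD^2w\|_0\to0\tag{A.1}
$$

for $v\in H^1(\Omega)$ and $w\in H^2(\Omega)$. Pass to a subsequence along which $r_h\otimes r_h\to\Sigma$ and $(h_T/h)^2\to\rho$ weak\* in $L^\infty$. This proves (a) and the formula for $\Sigma$ in (d).

Let $P_h$ be the $L^2$-orthogonal projection onto $(\nabla V_h)^\perp$. For $w\in W$,

$$
\nabla(w-R_hw)=P_h\nabla(w-I_hw).\tag{A.2}
$$

We need two elementary facts. First, if $g_h\rightharpoonup0$ and $(1-P_h)g_h=\nabla w_h$ with $w_h\in V_h$, then $\|w_h\|_0\to0$. Indeed, $w_h$ is bounded in $H_0^1(\Omega)$, and $(\nabla w_h,\nabla v)=(g_h,\nabla R_hv)\to0$ for all $v\in H_0^1(\Omega)$, so Rellich's theorem applies. Second, for $\psi\in C^\infty(\bar\Omega)$ and continuous piecewise affine $w_h$, elementwise interpolation gives

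$$
\|\psi\nabla w_h-\nabla I_h(\psi w_h)\|_0\le C_\psi(\|w_h\|_0+h|w_h|_1).\tag{A.3}
$$

Now suppose that

- $g_h\rightharpoonup0$ and $(g_h,\nabla I_h(\psi v_h))=0$ for all $v_h\in V_h$;
- $w_h$ is continuous and piecewise affine, $\psi w_h=0$ on $\partial\Omega$, $\|w_h\|_0\to0$, and $|w_h|_1$ is bounded.

Both functions need only be defined on the elements meeting $\operatorname{supp}\psi$. We claim that

$$
\|P_h(\psi(g_h+\nabla w_h))-\psi g_h\|_0\to0.\tag{A.4}
$$

By (A.3), $P_h(\psi\nabla w_h)\to0$. Write $(1-P_h)(\psi g_h)=\nabla\tilde w_h$ with $\tilde w_h\in V_h$. Then $\|\tilde w_h\|_0\to0$, and (A.3) gives

$$
|\tilde w_h|_1^2=(g_h,\psi\nabla\tilde w_h-\nabla I_h(\psi\tilde w_h))\to0 .
$$

This proves (A.4).

The self-adjoint operators $G_h^\star P_hG_h$ on $L^2(\Omega;\mathbb S)$ are uniformly bounded. Along a further subsequence they converge in the weak operator topology. Applying (A.4) with $g_h=P_hG_hF$ and $\nabla w_h=(1-P_h)G_hF$ yields

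$$
P_hG_h(\psi F)-\psi P_hG_hF\to0 .
$$

The limit operator therefore commutes with multiplication by smooth functions. It is thus multiplication by a field $Q$, and

$$
\int_\Omega\psi^2Q(A,A)\,dx=\lim\|P_h(\psi G_hA)\|_0^2.\tag{A.5}
$$

The bound on $G_h$ gives the upper estimate in (c), so $Q$ is bounded. Then (b) follows from (A.1) and (A.2).

Since the fields in $\nabla V_h$ are piecewise constant,

$$
\|P_h(\psi G_hA)\|_0\ge\|(1-M_h)(\psi G_hA)\|_0=\|\psi Ar_h\|_0+O(h).
$$

Shape regularity gives $\int_T|Ar_h|^2\,dx\ge c(h_T/h)^2|A|^2|T|$, and the lower estimate in (c) follows.

Finally, let $L$ attain the minimum in (2.4). Put $g=\nabla(v_A-L)$ and $w=L-Iv_A$, where $I$ is nodal interpolation on $\mathbb T$. Both functions are periodic, and $\langle g\rangle=0$. The Euler equation, tested with periodized functions, shows that $g$ is orthogonal to the gradients of all compactly supported finite element functions on $\mathbb T$.

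Let $\psi\in C_c^\infty(D)$. Near its support the mesh is $t_h+h\mathbb T$ for some vector $t_h$, and $G_hA=g_h+\nabla w_h$ with

$$
g_h=g((x-t_h)/h),\qquad w_h=h\,w((x-t_h)/h).
$$

By (A.4) and (A.5), $Q(A,A)=\langle|g|^2\rangle$ in $D$. The elementwise orthogonal decomposition $g=A(x-x_T)+(Ax_T-\nabla L)$ completes the proof of (d). ∎
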